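\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\mathop{\rm co}\nolimits}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE \bf A direct proof of the nonsmooth maximum principle with
joint subdifferentials and state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biswas and de Pinho proved a nonsmooth maximum principle for state
constrained problems in which the same multipliers satisfy the Weierstrass
condition and an adjoint inclusion taken jointly in the state and the
control. We give a short proof of their theorem, for nonconvex problems and
local $W^{1,1}$-minima, that uses no earlier necessary condition of optimal
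control. A copy of the state is treated as a control, and Ekeland's
principle is applied to the Hilbert norm of one residual that collects the
cost and the constraint violations. This produces a pointwise minimum
condition, from which the adjoint inclusion, the Weierstrass condition and
nontriviality all follow.
\end{abstract}

\section{INTRODUCTION}

The maximum principle of \cite{Pont62} was carried over to Lipschitz data by
Clarke \cite{Cla76}, and to Lipschitz problems with state constraints by
Vinter and Pappas \cite{VinPap82}. These results use the subdifferential in
the state alone, and their normal form need not be sufficient for
optimality in linear-convex problems. De Pinho and Vinter \cite{dPV95}
recovered sufficiency by using the joint subdifferential in state and
control. State constraints were added to their result in
\cite{DFF02,DFF05}, and the Weierstrass condition by Clarke and de Pinho
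(see \cite{CdP10}). The main theorem of Biswas and de Pinho \cite{BdP13}
has both features.

The proof in \cite{BdP13} has several layers. It starts from the maximum
principle of \cite{CdP10}, which rests on the theory of differential
inclusions in \cite{Cla05}. Penalization, Ekeland's principle and a limit
settle the case of convex velocity sets, and three further reductions
handle general endpoint data. Convexity is then removed for an auxiliary
minimax problem, as in \cite{Vin00}. Another use of Ekeland's principle and
another limit give the theorem.

Later treatments, which also allow mixed constraints, likewise start from a
substantial necessary condition: a maximum principle for mixed constraints
in \cite{BdP15}, and stratified conditions with state constraints (see
\cite{BBV13}) in \cite{BdPV16}. The closest direct argument we know is
Ioffe's \cite{Iof19}. It needs no Lipschitz continuity in the control and
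gives the adjoint inclusion in the state alone. It passes through
subproblems with finitely many controls, a relaxation theorem, an estimate
of the distance to the set of trajectories, and subdifferential calculus in
function spaces.

Here we prove the theorem of \cite{BdP13} with one sequence of auxiliary
problems. We never solve a differential equation, and we take
subdifferentials only in finite dimensions.

The separate devices are known. Treating a copy of the state as a control,
under a quadratic penalty, is Clarke's decoupling technique
\cite{Cla93,Cla05}; see also \cite{Vin00}. Ekeland's principle with a
shifted cost and a free copy of the endpoint is used in \cite{Vin00,BdP13}
and goes back to Clarke's work. A root of a sum of squares, combined with
chattering variations, is a standard tool for smooth problems
\cite{LY95,Bou16}. What we add is to put the decoupling error \emph{inside
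the same norm} as the cost and the other constraints. The derivative of the
adjoint arc is then a component of a unit vector, and the decoupling needs
no limit or error estimate of its own. We have not seen this arrangement
elsewhere.

\section{PRELIMINARIES}

\subsection{Notation}

We write $\B$ for the closed Euclidean unit ball, $\|\cdot\|_r$ for the norm
of $L^r$ on $[a,b]$, and $s^+=\max\{s,0\}$. The limiting subdifferential is
$\partial$. For a closed set $S$, the function $\iota_S$ is $0$ on $S$ and
$+\infty$ elsewhere, $N^L_S=\partial\iota_S$ is the limiting normal cone,
and its closed convex hull $N^C_S$ is the Clarke normal cone. The Clarke
subdifferential of a locally Lipschitz $g$ is
$\partial^Cg=\co\partial g=-\partial^C(-g)$.

\subsection{The Problem}

Problem $(P)$ is to minimize
$$l(x(a),x(b))+\int_a^bL(t,x(t),u(t))\,dt$$
over absolutely continuous $x:[a,b]\to\R^n$ and measurable
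$u:[a,b]\to\R^k$ such that
\begin{gather*}
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\
h(t,x(t))\le0\ \text{ for all }t,\qquad (x(a),x(b))\in C.
\end{gather*}
Such pairs are called admissible. An admissible $(x^*,u^*)$ of finite cost
is a \emph{strong local minimum} if, for some $\eps>0$, no admissible pair
with $\|x-x^*\|_\infty\le\eps$ costs less. It is a \emph{local
$W^{1,1}$-minimum} if this holds among the pairs that also satisfy
$\|\dot x-\dot x^*\|_1\le\eps$. The first property implies the second.

\subsection{Assumptions}

Put $w^*=(x^*,u^*)$, $e^*=(x^*(a),x^*(b))$ and
$$\Omega(t)=(x^*(t)+\eps\B)\times U(t).$$
The hypotheses are those of \cite{BdP13}, with one constant $\kappa\ge1$ for
all the Lipschitz ranks.
\begin{itemize}
\item[\bf B1] $f$ and $L$ are $\mathcal L\times\mathcal B$-measurable.
\item[\bf B2] The graph of $U$ is $\mathcal L\times\mathcal B$-measurable.
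\item[\bf B3] $l$ is locally Lipschitz and $C$ is closed.
\item[\bf A1] For a.e.\ $t$, $f(t,\cdot)$ and $L(t,\cdot)$ are
$\kappa$-Lipschitz on $\Omega(t)$.
\item[\bf A2] The sets $U(t)$ are closed and, for a.e.\ $t$, lie in one
fixed ball.
\item[\bf A3] On the tube $|x-x^*(t)|\le\eps$, $h$ is continuous in $t$ and
$\kappa$-Lipschitz in $x$.
\end{itemize}

\subsection{Auxiliary Results}

Besides standard measure theory and weak compactness, we use four textbook
facts; see \cite{RW98,Vin00}.
\begin{itemize}
\item[\bf T1] (Ekeland \cite{Eke74}.) Let $\Phi\ge0$ be continuous on a
complete metric space $(Z,d)$, let $\delta>0$ and $\Phi(z^*)\le\delta^2$.
Then some $\bar z$ with $d(\bar z,z^*)\le\delta$ minimizes
$\Phi+\delta d(\cdot,\bar z)$ on $Z$.

\item[\bf T2] (Calculus in $\R^m$.) Let $\varphi$ be lower semicontinuous
and $g$ locally Lipschitz. Then $0\in\partial\varphi$ at a local minimizer,
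and $\partial(\varphi+g)\subset\partial\varphi+\partial g$. If
$\xi_i\in\partial\varphi(v_i)$ and
$(v_i,\varphi(v_i),\xi_i)\to(v,\varphi(v),\xi)$, then
$\xi\in\partial\varphi(v)$. Subgradients of $g$ are bounded by its local
Lipschitz rank. For any $x,x'$ there are $v\in[x,x']$ and
$\xi\in\partial g(v)$ with $g(x')-g(x)\le\ip{\xi}{x'-x}$.

\item[\bf T3] (Separation.) Let $\mathcal G$ be a family of continuous real
functions on a nonempty compact set $K\subset\R^m$. Suppose that every
convex combination of its members has a nonnegative maximum. Then some
probability measure $\pi$ on $K$ satisfies $\int G\,d\pi\ge0$ for all
$G\in\mathcal G$. (Separate $\co\mathcal G$ from the open cone of negative
functions.)

\item[\bf T4] (Aumann.) A multifunction from $[a,b]$ to $\R^m$ with
$\mathcal L\times\mathcal B$-measurable graph has a measurable domain, and a
measurable selection on that domain.
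\end{itemize}

We also need the classical chattering construction, but only for integrals
of fixed functions.

\begin{lemma}\label{mix}
Let $g_0,\dots,g_m$ be integrable vector functions on $[a,b]$, let
$c_0,\dots,c_m\ge0$ have sum $1$, and let $r>0$. There is a measurable
partition $E_0,\dots,E_m$ of $[a,b]$ with
$$\max_{t\in[a,b]}\Big|\sum_j\int_a^t(1_{E_j}-c_j)\,g_j\,ds\Big|\le r.$$
\end{lemma}

\emph{Proof.} Cut $[a,b]$ into $N$ equal intervals, and cut each of these
into subintervals in the proportions $c_0,\dots,c_m$. Let $E_j$ be the union
of the $j$th pieces. The integral of $1_{E_j}-c_j$ over any interval has
modulus at most $2(b-a)/N$. So the maximum tends to $0$ as $N\to\infty$ if
the $g_j$ are step functions. The general case follows by density in $L^1$,
since $|1_{E_j}-c_j|\le1$. \hfill$\blacksquare$

\section{MAIN RESULT}

The state constraint enters through the set
\begin{multline*}
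\partial^>_xh(t,x)=\co\{\lim\xi_i:\ \xi_i\in\partial_xh(t_i,v_i),\\
(t_i,v_i)\to(t,x),\ 0<h(t_i,v_i)\to h(t,x)\}.
\end{multline*}

\begin{theorem}[Biswas and de Pinho \cite{BdP13}]\label{main}
Let $(x^*,u^*)$ be a strong local minimum, or only a local
$W^{1,1}$-minimum, for $(P)$. Assume {\bf B1}--{\bf B3} and
{\bf A1}--{\bf A3}. Then there are $p\in W^{1,1}([a,b];\R^n)$,
$\lambda_0\ge0$, a finite nonnegative Borel measure $\mu$ on $[a,b]$ and a
bounded Borel function $\gamma:[a,b]\to\R^n$ such that, with
\begin{equation}\label{q}
q(t)=\begin{cases}p(t)+\int_{[a,t)}\gamma\,d\mu,&t<b,\\[1mm]
p(b)+\int_{[a,b]}\gamma\,d\mu,&t=b,\end{cases}
\end{equation}
and $H(t,x,u)=\ip{q(t)}{f(t,x,u)}-\lambda_0L(t,x,u)$, we have
\begin{itemize}
\item[(i)] $\mu([a,b])+\|p\|_\infty+\lambda_0>0$;
\item[(ii)] for a.e.\ $t$,
$$(-\dot p(t),0)\in\partial^C_{x,u}H(t,w^*(t))
-\{0\}\times N^C_{U(t)}(u^*(t));$$
\item[(iii)] for a.e.\ $t$ and all $u\in U(t)$,
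$$H(t,x^*(t),u)\le H(t,x^*(t),u^*(t));$$
\item[(iv)] $(p(a),-q(b))\in N^L_C(e^*)+\lambda_0\partial l(e^*)$;
\item[(v)] $\gamma(t)\in\partial^>_xh(t,x^*(t))$ for $\mu$-a.e.\ $t$;
\item[(vi)] $\mathrm{supp}\,\mu\subset\{t:h(t,x^*(t))=0\}$.
\end{itemize}
\end{theorem}

\medskip

As in \cite{BdP13}, the symbol $\partial^C_{x,u}$ presupposes that
$H(t,\cdot)$ is Lipschitz on some neighbourhood of $w^*(t)$, whereas
{\bf A1} concerns only $\Omega(t)$. We shall prove a sharper inclusion that
involves only the values on $\Omega(t)$:
\begin{equation}\label{sharp}
\dot p(t)\in\co\{\eta:(\eta,0)\in\partial\varphi_t(w^*(t))\}
\quad\text{a.e.},
\end{equation}
where $\varphi_t=-H(t,\cdot)+\iota_{\Omega(t)}$. Whenever $H(t,\cdot)$ is
Lipschitz near $w^*(t)$, the sum rule gives
$$\partial\varphi_t(w^*(t))\subset-\partial^C_{x,u}H(t,w^*(t))
+\{0\}\times N^C_{U(t)}(u^*(t)).$$
The right side is convex, so \eqref{sharp} implies (ii). For the same
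reason, (ii) holds for every Lipschitz extension of the data from
$\Omega(t)$.

\section{PROOF OF THE MAIN RESULT}

After decreasing $\eps$, the function $h$ is jointly continuous on the tube
of {\bf A3}. Outside the tube we redefine $h(t,x)$ as its value at the
projection of $x$ onto $x^*(t)+\eps\B$. Then $h$ is everywhere continuous
and $\kappa$-Lipschitz in $x$. Neither local minimality nor the conclusions
are affected.

\subsection{The Residual}

Let $Z$ be the set of triples $z=(e,\alpha,w)$, where $e\in C$,
$\alpha\in\R^n$, and $w=(y,u)$ is measurable with $w(t)\in\Omega(t)$ a.e.
Since $C$ and the $\Omega(t)$ are closed, $Z$ is complete for the metric
$$d(z,z')=|e-e'|+|\alpha-\alpha'|+\|w-w'\|_1.$$
It contains $z^*=(e^*,x^*(a),w^*)$. Define
\begin{align*}
x_z(t)&=\alpha+\int_a^tf(s,w(s))\,ds,\\
J(z)&=l(e)+\int_a^bL(t,w(t))\,dt,\\
M(z)&=\max_{t\in[a,b]}h(t,x_z(t)).
\end{align*}
The integrals exist for $w^*$, hence for every $w$ by {\bf A1} and {\bf A2}.
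We have $x_{z^*}=x^*$ and
\begin{equation}\label{lip}
\|x_z-x_{z'}\|_\infty\le|\alpha-\alpha'|+\|\dot x_z-\dot x_{z'}\|_1
\le\kappa\,d(z,z').
\end{equation}

Take $\delta_i\downarrow0$, $i\ge1$, with $\kappa\delta_i<\eps$. Define a
residual with values in the Hilbert space
$\R\times\R\times\R^{2n}\times L^2$ by
\begin{multline*}
R_i(z)=\big((J(z)-J(z^*)+\delta_i^2)^+,\ M(z)^+,\\
(x_z(a),x_z(b))-e,\ x_z-y\big).
\end{multline*}
It is continuous on $Z$ (note that $\|y-y'\|_2^2\le2\eps\|y-y'\|_1$), and
$\|R_i(z^*)\|=\delta_i^2$. By {\bf T1} there is $z_i=(e_i,\alpha_i,w_i)$
with $d(z_i,z^*)\le\delta_i$ that minimizes
$\|R_i(\cdot)\|+\delta_id(\cdot,z_i)$. Write $w_i=(y_i,u_i)$, $x_i=x_{z_i}$
and $\rho_i=\|R_i(z_i)\|$.

We have $\rho_i>0$. Otherwise $y_i=x_i$ a.e., and $(x_i,u_i)$ is admissible
with cost at most $J(z^*)-\delta_i^2$. By \eqref{lip}, this contradicts
local $W^{1,1}$-minimality. We may therefore put
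$$(\lambda_i,\beta_i,\zeta_i,\eta_i)=R_i(z_i)/\rho_i,
\qquad\zeta_i=(\zeta_i^a,\zeta_i^b).$$
Then $\lambda_i,\beta_i\ge0$, $\eta_i=(x_i-y_i)/\rho_i$ and
\begin{equation}\label{unit}
\lambda_i^2+\beta_i^2+|\zeta_i|^2+\|\eta_i\|_2^2=1.
\end{equation}

The index $i$ is now fixed until Section \ref{limits}, and the constants in
$O(\cdot)$ may depend on it. Write $d=d(z,z_i)$. Since
$r-\rho_i\le(r^2-\rho_i^2)/(2\rho_i)$ for all real $r$, the minimality of
$z_i$ gives
\begin{equation}\label{quad}
\frac{\|R_i(z)\|^2-\|R_i(z_i)\|^2}{2\rho_i}+\delta_id\ge0
\quad\text{on }Z.
\end{equation}

We expand the four squares. The increments $\Delta J=J(z)-J(z_i)$,
$\Delta M=M(z)-M(z_i)$ and $\Delta x=x_z-x_i$ are $O(d)$ as $d\to0$, the
last one uniformly in $t$. For the first two squares use
$((r+s)^+)^2\le(r^++s)^2$. For the fourth use
\begin{multline*}
|x_z-y|^2=|x_i-y|^2+2\ip{x_i-y_i}{\Delta x}\\
+2\ip{y_i-y}{\Delta x}+|\Delta x|^2,
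\end{multline*}
where the second line has integral $O(d^2)$. For small $d$ the terms
$O(d^2)$ add up to at most $\delta_id$. Hence \eqref{quad} yields
\begin{equation}\label{local}
A(z)+\beta_i\Delta M\ge0\quad\text{for all $z$ near $z_i$},
\end{equation}
where
\begin{align*}
A(z)={}&\lambda_i\Delta J
+\ip{\zeta_i}{(\Delta x(a),\Delta x(b))-(e-e_i)}\\
&+\int_a^b\ip{\eta_i}{\Delta x}\,dt+2\delta_i\,d(z,z_i)\\
&+\frac{\|x_i-y\|_2^2-\|x_i-y_i\|_2^2}{2\rho_i}.
\end{align*}

Varying $e$ alone in \eqref{local}, we see that $e_i$ is a local minimizer
on $C$ of $\lambda_il(e)-\ip{\zeta_i}{e}+2\delta_i|e-e_i|$. By {\bf T2},
\begin{equation}\label{trans}
\zeta_i\in N^L_C(e_i)+\lambda_i\partial l(e_i)+2\delta_i\B.
\end{equation}
From now on we consider only triples $z$ with $e=e_i$.

\subsection{The Measure}

Let $K_i\subset[a,b]\times\kappa\B$ be the closure of the set of pairs
$(t,\xi)$ such that, for some $v$,
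$$\xi\in\partial_xh(t,v),\quad h(t,v)>0,\quad
|v-x^*(t)|\le2\kappa\delta_i.$$
We claim that there is a nonnegative measure $\sigma_i$ of mass $\beta_i$,
carried by $K_i$, such that
\begin{equation}\label{global}
A(z)+\int\ip{\xi}{\Delta x(t)}\,d\sigma_i(t,\xi)\ge0
\end{equation}
for \emph{every} $z=(e_i,\alpha,w)\in Z$, whether near $z_i$ or not. To
prove this, put
$$G_z(t,\xi)=A(z)+\beta_i\ip{\xi}{\Delta x(t)}.$$

Suppose first that $\beta_i>0$, that is, $M(z_i)>0$. For $z$ near $z_i$,
choose $t$ with $h(t,x_z(t))=M(z)$. Every $v\in[x_i(t),x_z(t)]$ satisfies
$|v-x^*(t)|\le2\kappa\delta_i$ and
$h(t,v)\ge M(z_i)-2\kappa\|\Delta x\|_\infty>0$. The mean value inequality
in {\bf T2} thus gives $\xi$ with $(t,\xi)\in K_i$ and
$$\Delta M\le h(t,x_z(t))-h(t,x_i(t))\le\ip{\xi}{\Delta x(t)}.$$
So $K=K_i$ is nonempty and, by \eqref{local},
\begin{equation}\label{max}
\max_KG_z\ge0\quad\text{for all $z$ near $z_i$}.
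\end{equation}
If $\beta_i=0$, then \eqref{max} holds with $K=\{(a,0)\}$.

Next we check the hypothesis of {\bf T3}. Take any triples
$z^j=(e_i,\alpha^j,w^j)$ and weights $\theta_j\ge0$ with sum $1$, for
$j=1,\dots,m$. Let $I_w(t)$ be the integral over $[a,t]$ of
$$\big(f(\cdot,w)-f(\cdot,w_i),\ L(\cdot,w)-L(\cdot,w_i),$$
$$|x_i-y|^2-|x_i-y_i|^2,\ |w-w_i|\big).$$
By its definition, $G_z(t,\xi)$ is the sum of a convex function of $\alpha$
that vanishes at $\alpha_i$ and a linear functional of $I_w$. This
functional is bounded for the supremum norm, uniformly in $(t,\xi)\in K$.

Let $0<\tau<1$ and $w^0=w_i$. Apply Lemma \ref{mix} to the integrands of
$I_{w^0},\dots,I_{w^m}$, with the weights
$1-\tau,\tau\theta_1,\dots,\tau\theta_m$ and $r=\tau^2$. The function $w$
equal to $w^j$ on $E_j$ is a selection of $\Omega$, and
$$\Big\|I_w-\tau\sum_{j=1}^m\theta_jI_{w^j}\Big\|_\infty\le\tau^2.$$
The last component shows that $\|w-w_i\|_1=O(\tau)$. Put
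$\alpha=(1-\tau)\alpha_i+\tau\sum_j\theta_j\alpha^j$ and
$z=(e_i,\alpha,w)$. Then $d(z,z_i)=O(\tau)$, so \eqref{max} applies for
small $\tau$ and gives
$$0\le\max_KG_z\le\tau\max_K\sum_{j=1}^m\theta_jG_{z^j}+O(\tau^2).$$
Hence $\max_K\sum_j\theta_jG_{z^j}\ge0$. Now {\bf T3} provides a probability
measure $\pi$, and $\sigma_i=\beta_i\pi$ proves the claim.

\subsection{The Pointwise Minimum}

Define the arc $p_i$ and the function $q_i$ by
\begin{gather*}
\dot p_i=\eta_i,\qquad p_i(b)=-\zeta_i^b-\int\xi\,d\sigma_i,\\
q_i(t)=p_i(t)+\int_{[a,t)\times\kappa\B}\xi\,d\sigma_i\quad(t<b).
\end{gather*}
Integration by parts, and Fubini's theorem applied to
$\Delta x(t)=\Delta x(b)-\int_t^b\Delta\dot x\,ds$, give
\begin{multline*}
\int_a^b\ip{\eta_i}{\Delta x}\,dt+\int\ip{\xi}{\Delta x(t)}\,d\sigma_i
+\ip{\zeta_i^b}{\Delta x(b)}\\
=-\ip{p_i(a)}{\alpha-\alpha_i}-\int_a^b\ip{q_i}{\Delta\dot x}\,dt.
\end{multline*}
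For a point $w=(y,u)\in\Omega(t)$, put
\begin{align*}
H_i(t,w)&=\ip{q_i(t)}{f(t,w)}-\lambda_iL(t,w),\\
\Lambda_i(t,w)&=-H_i(t,w)+\frac{|y-x_i(t)|^2}{2\rho_i}
+2\delta_i|w-w_i(t)|.
\end{align*}
Then \eqref{global} reads
\begin{multline*}
\ip{\zeta_i^a-p_i(a)}{\alpha-\alpha_i}+2\delta_i|\alpha-\alpha_i|\\
+\int_a^b\big[\Lambda_i(t,w(t))-\Lambda_i(t,w_i(t))\big]\,dt\ge0.
\end{multline*}
Taking $w=w_i$ gives
\begin{equation}\label{initial}
|p_i(a)-\zeta_i^a|\le2\delta_i.
\end{equation}
Taking $\alpha=\alpha_i$ gives the central fact of the proof:
\begin{equation}\label{point}
w_i(t)\text{ minimizes }\Lambda_i(t,\cdot)\text{ on }\Omega(t)
\text{ for a.e. }t.
\end{equation}
Indeed, by {\bf T4} we can select measurably a strictly better point
wherever one exists, and keep $w_i(t)$ elsewhere. The integral would be
negative if those times had positive measure.

By \eqref{lip}, $(x_i(t),u)\in\Omega(t)$ for all $u\in U(t)$. Comparing
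$w_i(t)$ with $(x_i(t),u_i(t))$ in \eqref{point}, we get
$$\frac{|x_i-y_i|^2}{2\rho_i}\le
\big(\kappa(|q_i|+\lambda_i)+2\delta_i\big)|x_i-y_i|\quad\text{a.e.}$$
Since $\dot p_i=(x_i-y_i)/\rho_i$, it follows that
\begin{equation}\label{bound}
|\dot p_i(t)|\le2\kappa(|q_i(t)|+\lambda_i)+4\delta_i\quad\text{a.e.}
\end{equation}

\subsection{Taking Limits}\label{limits}

By \eqref{unit}, the functions $p_i$ and $q_i$ are uniformly bounded. By
\eqref{bound}, so are the $\dot p_i$. Also $d(z_i,z^*)\to0$. Along a
subsequence we therefore have:
\begin{itemize}
\item $\lambda_i\to\lambda_0\ge0$, $e_i\to e^*$, and $w_i\to w^*$ a.e.;
\item $x_i\to x^*$ and $p_i\to p$ uniformly, with $p$ Lipschitz and
$\dot p_i\to\dot p$ weakly in $L^2$;
\item $\sigma_i\to\sigma\ge0$ weakly$^*$ on $[a,b]\times\kappa\B$.
\end{itemize}
Let $\mu$ be the marginal of $\sigma$ on $[a,b]$. Disintegrate
$\sigma(dt,d\xi)=\sigma^t(d\xi)\,\mu(dt)$, with probability measures
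$\sigma^t$ on $\kappa\B$. Put $\gamma(t)=\int\xi\,\sigma^t(d\xi)$ and define
$q$ by \eqref{q}. Weak$^*$ convergence and \eqref{initial} give
$$\beta_i\to\mu([a,b]),\qquad\zeta_i\to(p(a),-q(b)).$$
Moreover $q_i(t)\to q(t)$ at every $t<b$ with $\mu(\{t\})=0$, hence almost
everywhere.

\smallskip
\emph{Condition (i).} Suppose that $\lambda_0$, $\mu$ and $p$ all vanish.
Then $\lambda_i$, $\beta_i$ and $\zeta_i$ tend to $0$, and
$\|q_i\|_\infty\le\|p_i\|_\infty+\kappa\beta_i\to0$. By \eqref{bound},
$\|\eta_i\|_2=\|\dot p_i\|_2\to0$. This contradicts \eqref{unit}.

\smallskip
\emph{Condition (ii).} We prove \eqref{sharp}. Fix $t$ outside the null set
where {\bf A1}, \eqref{point}, \eqref{bound} or one of the pointwise limits
fails. The Lipschitz rank of $H_i(t,\cdot)-H(t,\cdot)$ on $\Omega(t)$ tends
to $0$. So, by \eqref{point}, $w_i(t)$ minimizes
$$\varphi_t(w)+\frac{|y-x_i(t)|^2}{2\rho_i}+\delta_i'|w-w_i(t)|$$
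for some $\delta_i'\to0$. The quadratic term has gradient
$(-\dot p_i(t),0)$ at $w_i(t)$, and {\bf T2} gives
$$(\dot p_i(t),0)\in\partial\varphi_t(w_i(t))+\delta_i'\B.$$
Let $S(t)$ be the compact set of cluster points of the bounded sequence
$\dot p_i(t)$. As $\varphi_t$ is continuous on $\Omega(t)$, {\bf T2} shows
that $(\eta,0)\in\partial\varphi_t(w^*(t))$ for every $\eta\in S(t)$.

By Mazur's lemma, some convex combinations of the tails
$\{\dot p_j:j\ge i\}$ converge to $\dot p$ almost everywhere. The distance
from $\dot p_j(t)$ to the compact convex set $\co S(t)$ tends to $0$. Hence
$\dot p(t)\in\co S(t)$ a.e., which gives \eqref{sharp}.

\smallskip
\emph{Condition (iii).} For the same $t$ and any $u\in U(t)$, compare
$w_i(t)$ with $(x_i(t),u)$ in \eqref{point}. Dropping the nonnegative
quadratic term, we obtain
$$H_i(t,x_i(t),u)\le H_i(t,w_i(t))+2\delta_i|(x_i(t),u)-w_i(t)|.$$
Now let $i\to\infty$.

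\smallskip
\emph{Condition (iv).} Let $i\to\infty$ in \eqref{trans}. By {\bf T2}, the
sets $\partial l(e_i)$ are uniformly bounded, and $\partial l$ and $N^L_C$
have closed graphs.

\smallskip
\emph{Conditions (v) and (vi).} The compact sets $K_i$ decrease, so $\sigma$
is carried by their intersection. If $(t,\xi)$ lies in this intersection,
there are $(t_i,v_i,\xi_i)\to(t,x^*(t),\xi)$ with $h(t_i,v_i)>0$ and
$\xi_i\in\partial_xh(t_i,v_i)$. Since $h$ is continuous and $x^*$ satisfies
the state constraint,
$$h(t,x^*(t))=0\quad\text{and}\quad\xi\in\partial^>_xh(t,x^*(t)).$$
The first relation gives (vi). By the second, for $\mu$-a.e.\ $t$ the
measure $\sigma^t$ is carried by the compact convex set
$\partial^>_xh(t,x^*(t))$. That set then contains the mean $\gamma(t)$,
which is (v). \hfill$\blacksquare$

\section{CONCLUSIONS}

We have derived the theorem of \cite{BdP13} from Ekeland's principle, one
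separation argument and finite-dimensional calculus. Nonconvex velocity
sets, the running cost, general endpoint constraints and local
$W^{1,1}$-minima need no separate treatment. The unconstrained maximum
principle is not an input: the case $h\equiv-1$ of the proof establishes it
under the present hypotheses. The proof also shows why one adjoint arc
satisfies both (ii) and (iii). They are the local and the global
consequences of the same pointwise minimum \eqref{point}.

\end{document}
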